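# f-Divergences between Gaussians that can be calculated by quadratures: dimension one is exceptional

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant structure of speech is a matrix of f-divergences between Gaussian events. Qiao and Minematsu remarked that many generators $g$ give these divergences a closed form. This paper determines exactly which ones do. We allow Liouvillian formulas, built from algebraic operations, exponentials and indefinite integrals. We require a formula only on one open set of pairs with $\Sigma_p\prec\Sigma_q$ and on one with $\Sigma_p\succ\Sigma_q$, and we assume nothing of $g$ beyond continuity. In dimension one, such formulas exist if and only if $g(e^u)$ is annihilated, as a distribution, by a product of factors $u-c$ and $d/du-c$. In every higher dimension, they exist if and only if $g$ is a finite sum of terms $c\,t^\alpha(\log t)^k$. The second class is also the class with elementary formulas, in every dimension. In particular, total variation has a Liouvillian formula in this sense only in dimension one.

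**Index Terms:** f-divergence, Gaussian distribution, closed form, Liouvillian function, Weyl algebra

## 1. Introduction

The f-divergence [2, 3] of two densities is
$$f_{div}(p,q)=\int q(x)\,g\big(p(x)/q(x)\big)\,dx .$$
Qiao and Minematsu [1] singled out these integrals by their invariance under invertible maps, and used them to represent an utterance by the divergences between its Gaussian events. Invariance leaves $g$ free, but computation does not, since one utterance needs thousands of divergences. They list three closed forms and observe that the integral resembles a Laplace transform, so that many others can be expected. How many are there? And does it matter that their experiments cut the features into one-dimensional streams?

Earlier work treats particular generators. Formulas are known for KL and the $\alpha$-divergences, and hence for polynomial $g$ [4, 5]. Nielsen and Okamura [5] note that none is known for Jensen–Shannon divergence, or for total variation between multivariate Gaussians with different covariances. For the latter there are bounds [6], and the related Gaussian measures of ellipsoids can be computed from differential equations [7]. We know of no earlier classification of the generators.

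In this paper we give the classification, which is shown in Table 1. Put $\psi(u)=g(e^u)$ and $\partial=d/du$. A *linear factor* is an operator $u-c$ or $\partial-c$ with $c\in\mathbb C$. A distribution is *split* if some product of linear factors, in any order, annihilates it. An *exponential polynomial* is a finite sum of terms $c\,u^ke^{\alpha u}$ with $c,\alpha\in\mathbb C$.

**Table 1:** *Necessary and sufficient conditions on $\psi$, with forms defined as in Section 2.*

| | elementary form | Liouvillian form |
|---|---|---|
| dimension $1$ | exponential polynomial | split |
| dimension $n\ge2$ | exponential polynomial | exponential polynomial |

The classical theory of integration in finite terms [8] does not apply directly, because the integral is definite and its integrand is unknown. We use instead that a formula for $f_{div}$ gives formulas for infinitely many moments, all in one differential field. Descending a tower of fields by leading terms is a standard method [8, 9]. Following pole orders along an infinite sequence of integrals resembles Chen's arguments on stable functions [10].

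## 2. Closed forms of f-divergence

Throughout, $g:(0,\infty)\to\mathbb R$ is continuous. This covers every convex generator.

An analytic function on a connected open set is *Liouvillian* if it lies in the last of a finite tower of fields of meromorphic functions. The tower starts with the rational functions over $\mathbb C$. Each step adjoins an element $\theta$ of one of three kinds:

- $\theta$ is algebraic over the previous field;
- $\theta$ is *primitive*: its first partial derivatives lie in the previous field;
- $\theta$ is *exponential*: the first partial derivatives of $\log\theta$ lie in the previous field.

The function is *elementary* if each $\theta$ is algebraic, or is the logarithm or exponential of an earlier element. After shrinking the open set, the generators are analytic and the denominators do not vanish. The tower then survives algebraic substitutions and restriction to slices.

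**Definition.** The generator $g$ has a *Liouvillian form in dimension $n$* if $f_{div}(p,q)$ converges absolutely and is a Liouvillian function of $(\mu_p,\Sigma_p,\mu_q,\Sigma_q)$ on some nonempty open set with $\Sigma_p\prec\Sigma_q$, and also on some nonempty open set with $\Sigma_p\succ\Sigma_q$. *Elementary forms* are defined in the same way.

Exchanging $p$ and $q$ replaces $\psi(u)$ by $e^u\psi(-u)$, which preserves both classes in Table 1. So we work with $\Sigma_p\prec\Sigma_q$. An affine map, which leaves $f_{div}$ unchanged, then gives
$$q\propto\prod_i e^{-s_ix_i^2+m_ix_i},\qquad \log\frac pq=\sum_i\varphi(s_i,m_i)-|x|^2,$$
where
$$\varphi(s,m)=\frac{m^2}{4s(s+1)}+\frac12\log\Big(1+\frac1s\Big)>0 .$$
Suppose that $f_{div}$ converges absolutely. Integrating over a narrow cone shows that $e^{s'u}\psi$ is integrable near $-\infty$ for every $s'>\min s_i$. After shrinking an open set of convergence, this therefore holds for one number $s'=s_0>0$ smaller than all the $s_i$.

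Let $A=\mathbb C[u,\partial]$ be the Weyl algebra. For a linear factor $\ell$, the module $A/A\ell$ is simple and each of its elements is killed by a power of $\ell$. Hence:

> $(*)$ $\chi$ is split if and only if $A\chi$ has a finite composition series whose factors all have the form $A/A\ell$.

### 2.1. Moments

Let $n=1$ and $a=\varphi(s,m)$. By symmetry we take $m>0$, so that $(a,s)$ are coordinates. Let $\Omega$ be a small box $a\in I$, $s\in J$, with $\inf J>s_0$, and put $b=\sup I>0$.

Let $\mathcal D$ be the $A$-module of distributions $\chi$ on $(-\infty,b)$ such that $e^{s_0u}\chi$ is tempered near $-\infty$. Define
$$X_k[\chi]=\int x^k\chi(a-x^2)\,e^{-sx^2+mx}\,dx,\qquad k\ge0 .$$
This is a distribution on $\Omega$: the integrand, paired with a test function of $(a,s)$, is smooth in $x$ with Gaussian decay. We have $f_{div}=X_0[\psi]/Z$, where $Z=\sqrt{\pi/s}\,e^{m^2/4s}$.

Write $D_m,D_s$ for the partial derivatives in the coordinates $(s,m)$. Direct calculation, with an integration by parts for Eq. 2, gives
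$$X_k[u\chi]=aX_k[\chi]-X_{k+2}[\chi],\tag1$$
$$2X_{k+1}[\partial\chi]=kX_{k-1}[\chi]+mX_k[\chi]-2sX_{k+1}[\chi],\tag2$$
$$D_mX_k[\chi]=X_{k+1}[\chi]+\varphi_mX_k[\partial\chi],\tag3$$
$$D_sX_k[\chi]=-X_{k+2}[\chi]+\varphi_sX_k[\partial\chi].\tag4$$
Here $\varphi_m,\varphi_s\in\mathbb C(s)[m]$, and $\varphi_m$ does not vanish on $\Omega$. The functions $a,s,m$ are algebraically independent. Put $K=\mathbb C(a,s,m)$.

**Lemma 1** *If a finite family $\chi_{ij}\in\mathcal D$ satisfies $\sum s^iX_{j+k}[\chi_{ij}]=0$ for all $k\ge0$, then every $\chi_{ij}$ is zero.*

**Proof** Pair $\sum s^ix^j\chi_{ij}(a-x^2)e^{-sx^2+mx}$ with a test function of $(a,s)$. The resulting function of $x$ has Gaussian decay and zero moments, so it vanishes. Thus $\sum_jx^j\chi_{ij}=0$ on $I-x^2$ for all $i$ and $x$. Every $u<b$ has a neighbourhood contained in $I-x^2$ for a whole interval of values of $x$. ∎

**Lemma 2** *If $X_0[\chi]$ is Liouvillian, then all $X_k[P\chi]$ with $P\in A$ lie in one Liouvillian field $E\supset K$. If $X_0[\chi]$ is elementary, then so are all $X_k[P(\partial^2-\partial)\chi]$.*

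**Proof** Call an expression *reduced* if it equals $\Lambda X_0[\chi]+rX_1[\chi]$ for all $\chi\in\mathcal D$, where $r\in K$ and the differential operator $\Lambda$ over $K$ do not depend on $\chi$.

The following are reduced, in this order: $X_0[\partial\chi]$ by Eq. 3; $X_2[\chi]$ by Eq. 4; $X_1[\partial\chi]$ and $X_2[\partial\chi]$ by Eq. 2; and $D_mX_1[\chi]$ by Eq. 3. So $D_m$ preserves reduced expressions. Eqs. 2 and 3 now reduce every $X_k[\chi]$, Eqs. 1 and 3 reduce every $X_k[P\chi]$, and Eq. 4 reduces $D_sX_1[\chi]$. All the coefficients are analytic on $\Omega$.

For $\chi_0=e^u-1$ we have $X_0[\chi_0]=0$ and $h_0:=X_1[\chi_0]=-mZ/(2s(s+1))$. Applying the reductions to both $\chi$ and $\chi_0$ shows that each partial derivative of $X_1[\chi]/h_0$ has the form $\Lambda X_0[\chi]/h_0$. So $X_1[\chi]$ is Liouvillian, and the first claim follows. For an operator that kills $\chi_0$, the coefficient $r$ must be zero. This gives the second claim. ∎

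### 2.2. Sufficiency

**Theorem 1** *If $\psi$ is an exponential polynomial, then $g$ has an elementary form in every dimension. If $\psi$ is split, then $g$ has a Liouvillian form in dimension one.*

**Proof** When $\Sigma_q^{-1}\Sigma_p$ is close enough to the identity, $\int p^\alpha q^{1-\alpha}$ is a convergent Gaussian integral, elementary in $\alpha$ and the parameters. Differentiating in $\alpha$ proves the first claim.

Outside a compact set, a split $\psi$ arises by finitely many divisions by $u-c$ and integrations against exponentials. So $\psi=O(e^{C|u|})$, and $\psi\in\mathcal D$ for large $s_0$. By induction on the number of factors and Lemma 2, it suffices to show that $X_0[\chi]$ is Liouvillian whenever all $X_k[P\ell\chi]$ are. Write $X_k=X_k[\chi]$, and let $\equiv$ denote equality modulo Liouvillian functions.

Let $\ell=\partial-\alpha$ and $z=s+\alpha\ne0$. Eq. 2 gives $2zX_1\equiv mX_0$ and $2zX_2\equiv X_0+mX_1$. By Eqs. 3 and 4, both derivatives of $\sqrt z\,e^{-\alpha a-m^2/4z}X_0$ are Liouvillian.

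Let $\ell=u-c$, and choose $\Omega$ so that $\xi=\sqrt{a-c}\ne0$. Then $X_{k+2}\equiv\xi^2X_k$. The identity $\ell\partial\chi=\partial\ell\chi-\chi$ and Eq. 2 give
$$2\xi^2X_0[\partial\chi]\equiv mX_1-X_0-2s\xi^2X_0 .$$
By Eqs. 2–4, both derivatives of $e^{s\xi^2\mp m\xi}(X_1\pm\xi X_0)$ are Liouvillian.

In either case we recover $X_0$ by integration. ∎

## 3. Necessity in dimension one

In this section, $\chi\in\mathcal D$ and $X_0[\chi]$ is Liouvillian. Lemma 2 supplies a tower $K=E_0\subset\dots\subset E_l=E$ containing all the moments. The derivations extend uniquely to an algebraic closure $\bar E$, and their common constants are $\mathbb C$.

A *differential module* is a finite-dimensional vector space on which $D_m,D_s$ act, commute and satisfy the Leibniz rule. It is *triangular* if its composition factors have dimension one. A *step* is a pair $L'\subset L$ of algebraically closed differential subfields of $\bar E$, where $L$ is algebraic over $L'(\theta)$ and $\theta$ is a transcendental primitive or exponential over $L'$.

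**Lemma 3** *For a step $L'\subset L$, a differential module $W$ over $L'$ that lies inside a triangular module over $L$ is triangular.*

**Proof** By intersecting with a composition series, we may assume that $0\ne W\subset Lh$. Expand the elements of $L$ as Puiseux series in descending powers of $\theta$. Neither derivation raises degrees on $L$.

If $Dh/h$ had positive degree, for $D=D_m$ or $D_s$, then $D$ would raise the degree of every nonzero element of $W$. This is impossible, because only finitely many degrees occur in $W$. So the filtration of $W$ by degree is stable under both derivations. Its quotients have dimension at most one. ∎

Let $\mathbb F=\{f\in\bar E:D_mf=0\}$. This field is algebraically closed and stable under $D_s$, and $K\subset\mathbb F(m)$.

A *moment system* in a differential module is a family of elements $X_k[P]$, linear in $P\in A$, that satisfies Eqs. 1–4 with $P$ in place of $\chi$. The next lemma is the main point of the descent.

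**Lemma 4** *Let $L'\subset L$ be a step with $\mathbb F(m)\subset L'$. Every moment system in a one-dimensional module $Lh$ is contained in a differential module over $L'$.*

**Proof** Put $X_k[1]=f_kh$, $\omega=D_mh/h$ and $\eta=D_sh/h$. Then $D_m\eta=D_s\omega$. For $k\ge2$,
$$(D_m+\omega)f_k=f_{k+1}+\varphi_mv_k,\qquad (D_s+\eta)f_k=-f_{k+2}+\varphi_sv_k,\tag5$$
where $v_k=-sf_k+\frac m2f_{k-1}+\frac{k-1}2f_{k-2}$.

All the $f_k$ lie in $L'(\theta,\omega,\eta,f_0,f_1,f_2)$, a function field of one variable over $L'$. By the first recurrence, they are all regular outside one finite set of places. We show that their pole orders are bounded at each place.

At a given place, expand in descending fractional powers of $y$, where $y=\theta$ or $y=1/(\theta-c)$ with $c\in L'$. Let $\deg$ be the degree in $y$. There are three cases.

1. $y=1/(\theta-c)$, with $c\ne0$ if $\theta$ is exponential. Then $D_m(\theta-c)$ is nonzero at $\theta=c$, since otherwise $\theta-c$ or $\theta/c$ would lie in $\mathbb F$. Each derivation raises degrees by at most one, and $D_m$ raises every nonzero degree by exactly one.
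2. $\theta$ is exponential and $y=\theta^{\pm1}$. Neither derivation raises degrees. Moreover $D_m$ preserves every nonzero degree, since $cy^j\notin\mathbb F$ for $c\in L'\setminus\{0\}$ and $j\neq0$.
3. $\theta$ is primitive and $y=\theta$. Neither derivation raises degrees.

Suppose that $\deg f_k$ is unbounded above. In case 1 put $r=\max(1,\deg\omega)$. In cases 2 and 3 put $r=\deg\omega$. This is positive, since otherwise the first recurrence would bound the degrees. In every case $D_m+\omega$ raises all sufficiently large degrees by exactly $r$. In case 1 this holds because the leading terms can cancel for at most one degree.

Choose $k$ so that $\deg f_k$ is large and exceeds all earlier degrees. From this index on, the first recurrence gives $\deg f_{k+1}=\deg f_k+r$. The second recurrence then forces $\deg\eta=2r$. In cases 1 and 2 we get $\deg D_m\eta>\deg D_s\omega$, a contradiction.

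For case 3, take $k$ large and put
$$\rho_k=\frac{f_{k+1}}{f_k},\quad \beta_k=\frac{v_k}{f_k},\quad \omega_k=\omega+\frac{D_mf_k}{f_k},\quad \eta_k=\eta+\frac{D_sf_k}{f_k}.$$
The element $\beta_k$ is a polynomial over $\mathbb F[m]$ in $1/\rho_{k-1}$ and $1/\rho_{k-2}$. Eq. 5 and the identity $\omega_{k+1}-\omega_k=D_m\rho_k/\rho_k$ give
$$\omega_k=\rho_k+\varphi_m\beta_k,\qquad D_m\eta_k=D_s\omega_k,\tag6$$
$$\rho_k^2=-\eta_k+\varphi_s\beta_k-D_m\rho_k+\varphi_m\rho_k(\beta_{k+1}-\beta_k).\tag7$$
By Eq. 6, the leading coefficient $\kappa$ of $\eta_k$ lies in $\mathbb F$. By Eq. 7, so does the leading coefficient of $\rho_k$.

Call a series *polynomial above $j$* if its coefficients in degrees greater than $j$ lie in $\mathbb F[m]$. Let $H(e)$ be the statement that $\rho_k$ is polynomial above $r-e$ for all large $k$. The statement $H(0)$ is trivial.

Assume $H(e)$ with $0\le e\le1$. Then $\beta_k$ has degree at most zero and is polynomial above $-e$, and $\omega_k$ is polynomial above $r-e$. For either derivation,
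$$D\sum_j c_j\theta^j=\sum_j\big(Dc_j+(j+1)c_{j+1}D\theta\big)\theta^j.\tag8$$
Since $e\le1$, both $D_m\rho_k$ and $D_s\omega_k=D_m\eta_k$ are polynomial above $r-e$.

If $e+r>1$, the coefficient of $\theta^{2r-1}$ in $D_m\eta_k$ shows that $D_m(c+2r\kappa\theta)\in\mathbb F[m]$ for some $c\in L'$. Integrating the polynomial gives $\theta\in L'$, a contradiction.

If $e+r\le1$, Eq. 8 and the same integration show that $\eta_k$ is polynomial above $r-e$. By Eq. 7, so is $\rho_k^2$. Taking the square root gives $H(e+r)$. After finitely many repetitions we reach the preceding contradiction.

The pole orders are therefore bounded, and the $f_k$ span a finite-dimensional $L'$-space. The spans of the tails $\{X_k[1]:k\ge j\}$ decrease and stabilize at a space $W$. By Eq. 5, $W$ is a differential module over $L'$.

Suppose that $X_k[1]\in W$ for all $k\ge j$, where $j\ge1$. Eq. 3 gives $X_{j+1}[\partial]\in W$, and Eq. 2 then gives $X_{j-1}[1]\in W$. So $W$ contains every $X_k[1]$. By Eqs. 1 and 3 it contains every $X_k[P]$. ∎

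**Theorem 2** *If $\chi\in\mathcal D$ and $X_0[\chi]$ is Liouvillian, then $R\chi=0$ for some nonzero $R\in A$.*

**Proof** Say that $R$ *kills* a moment system if $X_k[PR]=0$ for all $k$ and $P$. Let $L_i$ be the algebraic closure of $\mathbb FE_i$ in $\bar E$. We prove by induction on $i$ that every moment system in a triangular $L_i$-module is killed by a nonzero element of $A$. For $i=l$, the system $X_k[P\chi]\in\bar E$ and Lemma 1 then give the theorem.

For each $i$ it suffices to treat one-dimensional modules $L_ih$. Indeed, if $R$ kills the image of a system in a one-dimensional quotient, then $P\mapsto X_k[PR]$ is a system in a smaller module, and $A$ has no zero divisors. Lemmas 4 and 3 give the passage from $i-1$ to $i$. Only $i=0$ remains.

By Eqs. 1–3, the pairs $(X_0,X_1)[uP]$ and $(X_0,X_1)[\partial P]$ arise from $(X_0,X_1)[P]$ through fixed matrices of operators in $\mathbb F(m)[D_m]$. Thus all $X_0[P]/h$ and $X_1[P]/h$ lie in one finite extension of $\mathbb F(m)$. For $P$ of total degree at most $d$, their poles are bounded by $(d+1)\Delta$, with a fixed divisor $\Delta$. They therefore span an $\mathbb F$-space of dimension $O(d)$.

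There are more than $d^2/2$ monomials of degree at most $d$. Extending the system $\mathbb F$-linearly, we find $0\ne R\in\mathbb F\otimes A$ with $X_0[R]=X_1[R]=0$. By Eqs. 1–3, $R$ kills the system.

By Eq. 4, applying $D_s$ to the coefficients of a killing operator gives another killing operator. Choose a nonzero one with the fewest monomials and with one coefficient equal to $1$. Its derivative must vanish, so its coefficients lie in $\mathbb C$. ∎

We next determine which equations can occur. We use the following standard facts.

- A cyclic $A$-module with nonzero annihilator is holonomic. Holonomic modules have finite length and are preserved by polynomial inverse images. The characteristic variety of a subquotient is contained in that of the module [11].
- An irreducible linear differential system stays irreducible when its algebraically closed field of constants is enlarged. If its Galois group is connected, it also stays irreducible over algebraic extensions of the base field [9].

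**Theorem 3** *If $\chi\in\mathcal D$ and $X_0[\chi]$ is Liouvillian, then $\chi$ is split. Consequently, if $g$ has a Liouvillian form in dimension one, then $\psi$ is split on $\mathbb R$.*

**Proof** By Theorem 2, $N=A\chi$ is holonomic. The idea is to release $a$ from the constraint $a=\varphi(s,m)$. Let $\partial_a,\partial_s,\partial_m$ be the formal partial derivatives of $K$. Then $D_m=\partial_m+\varphi_m\partial_a$ and $D_s=\partial_s+\varphi_s\partial_a$, and $\partial_a$ commutes with both.

*Step 1: the transform of a module.* Put $K_0=\mathbb C(a,s)$. For a holonomic $A$-module $M$, let
$$B(M)=K_0[x]\otimes_{\mathbb C[u]}M,\qquad u\mapsto a-x^2 .$$
Read $1\otimes\zeta$ as $\zeta(a-x^2)e^{-sx^2}$, and let $\partial_x,\partial_a,\partial_s$ act by the chain rule. Then $B(M)$ is holonomic over $K_0[x,\partial_x]$. Let $m$ act as $-\partial_x$ and $\partial_m$ as $x$, and put $T(M)=K\otimes_{K_0[m]}B(M)$. Both functors are exact, by flatness.

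Let $\sum_{i\le j}u^iP_i(\partial)$ kill $\zeta$, with $P_j\ne0$. Substitute $u=a-x^2$ and $\partial=-s-(2x)^{-1}\partial_x$, and clear the powers of $x$. This is permitted because $x$ acts injectively on $B(M)$, as $K_0[x]/(x)$ is flat over $\mathbb C[u]$. We obtain an operator in $x,m$ that kills $1\otimes\zeta$. If its total degree is $d$, its coefficient of $x^d$ is $\pm P_j(-s)\ne0$.

It follows that $B(M)$ is finitely generated over $K_0[m]$. It also follows that its characteristic variety, for the filtration by total degree, does not contain the line $m=0$.

*Step 2: $\bar K\otimes T(N)$ is triangular.* By Eqs. 1–4, the rule $x^k\otimes\zeta\mapsto X_k[\zeta]$ defines a $K$-linear map $\mathrm{ev}:T(N)\to E$ that commutes with $D_m$ and $D_s$. Let $V$ be its image. Applying Lemma 3 down the tower $(\bar E_i)$ shows that $\bar KV\subset\bar E$ is triangular.

The Galois conjugates of the kernel of $\bar K\otimes V\to\bar KV$ intersect in a subspace defined over $K$, hence in zero. So $\bar K\otimes V$ embeds in a finite sum of triangular modules and is triangular.

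Let $W_j$ consist of those $w\in T(N)$ with $\mathrm{ev}(\partial_a^iw)=0$ for all $i<j$. These are differential submodules, and $\mathrm{ev}\circ\partial_a^j$ embeds $W_j/W_{j+1}$ in $V$. It remains to see that $\bigcap W_j=0$. This intersection is stable under $\partial_a$, and hence under $\partial_m=x$. After clearing denominators and writing $a=u+x^2$, an element of it has the form $\sum s^ix^j\otimes\chi_{ij}$. Lemma 1 shows that it is zero.

*Step 3: triangularity for all three derivations.* Let $T'$ be a composition factor of $\bar K\otimes T(N)$ with respect to $D_m,D_s,\partial_a$. We show that $\dim T'=1$. In this step, "submodule" refers only to $D_m,D_s$.

Take a one-dimensional submodule $U$. The sums $U+\partial_aU+\dots+\partial_a^jU$ are submodules and exhaust $T'$. Each successive quotient is a quotient of $U$. So all composition factors of $T'$ are isomorphic to $U$.

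Let $\mathcal R$ be the finite-dimensional $\mathbb C$-algebra of $\bar K$-linear endomorphisms of $T'$ that commute with $D_m,D_s$. The map $[\partial_a,\cdot\,]$ is a derivation of $\mathcal R$. It preserves the radical of $\mathcal R$, because its exponentials are automorphisms. Hence $\mathrm{rad}(\mathcal R)T'$ is a proper submodule stable under $\partial_a$, and so $\mathrm{rad}(\mathcal R)=0$.

Suppose that the radical of the module $T'$ is nonzero. It then contains a copy of $U$, while $U$ is also a quotient of $T'$. The endomorphisms with image in this radical would form a nonzero nilpotent ideal of $\mathcal R$, which is impossible.

Therefore $T'\cong U^j$, and $\mathcal R$ is a matrix algebra. The derivation is inner: $[\partial_a,\cdot\,]=[C,\cdot\,]$ with $C\in\mathcal R$. The element $C$ commutes with $\partial_a$, so it is scalar by the simplicity of $T'$ for the three derivations. Then all of $\mathcal R$ commutes with $\partial_a$ and is scalar for the same reason. Thus $j=1$.

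*Step 4: the factors of $N$.* Let $M$ be a composition factor of $N$. If it has $\mathbb C[u]$-torsion, it is $A/A(u-c)$. Otherwise $\mathbb C(u)\otimes M$ is an irreducible differential system.

Its pullback by $u=a-x^2$ is irreducible over $\bar K_0(x)$. Indeed, an irreducible system can become reducible over this quadratic extension only if it is isomorphic to its own twist by $\sqrt{a-u}$. But $a\notin\mathbb C$, so the system has a basis of power series solutions at $u=a$, and its twist has no nonzero Laurent series solution there.

So $\bar K_0\otimes B(M)$ has a composition factor $B_1$ over $\bar K_0[x,\partial_x]$ with $\bar K_0(x)\otimes B_1=\bar K_0(x)\otimes B(M)$. By Step 1, $B_1$ is finitely generated over $\bar K_0[m]$. Its torsion is a finite-dimensional module over a Weyl algebra, hence zero. So $B_1$ is free, and it is an irreducible system in $m$ without finite singularities.

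The Galois group of this system is connected. To see this, identify the field $\bar K_0$ with $\mathbb C$. The solutions are then entire, so every algebraic function in the field they generate is rational. Thus $B_1$ stays irreducible over $\bar K$. By Step 3, it has rank one.

A generator $v$ of $B_1$ therefore satisfies $xv=\Pi(m)v$ for a polynomial $\Pi$. The condition on the characteristic variety gives $\deg\Pi\le1$. Since $B_1$ survives localization in $x$, $\Pi$ is not constant. So $\partial_xv=(c_1x+c_0)v$, and $M$ has rank one.

Take $0\ne\zeta\in M$ and write $\partial\zeta=r(u)\zeta$ with $r\in\mathbb C(u)$. Then $-2x\,(r(a-x^2)+s)$ differs from $c_1x+c_0$ by the logarithmic derivative of a rational function. Hence $r$ is bounded at infinity, and its poles are simple with integer residues. So $\mathbb C(u)\otimes M$ contains $\zeta_1\ne0$ with $\partial\zeta_1=\alpha\zeta_1$ and $\alpha\in\mathbb C$. The simple modules $M$ and $\mathbb C[u]\zeta_1$ intersect nontrivially, so $M\cong A/A(\partial-\alpha)$. By $(*)$, $\chi$ is split.

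Finally, let $g$ have a Liouvillian form. Then $\psi$ is split on some $(-\infty,b)$ and, by exchanging $p$ and $q$, on some $(-b',\infty)$, with $b,b'>0$. Restriction embeds $A\psi$ in the direct sum of the two corresponding modules. By $(*)$, $\psi$ is split on $\mathbb R$. ∎

## 4. Necessity in higher dimensions

Integrating out the additional coordinates replaces $\psi$ by a convolution. Theorem 3 makes this convolution split for a whole range of parameters, and two values of the parameters already leave very little room.

**Theorem 4** *If $g$ has a Liouvillian form in some dimension $n\ge2$, then $\psi$ is an exponential polynomial.*

**Proof** For $s>s_0$, define an operator on $\mathcal D$ by
$$(\mathcal T_{s,m}\chi)(u)=\int\chi(u-x^2)\,e^{-sx^2+mx}\,dx .$$
It is convolution with $e^{-sv}\cosh(m\sqrt v)/\sqrt v$ on $v>0$. The Laplace transform of this kernel at $\alpha$ is $\sqrt{\pi/(s+\alpha)}\,e^{m^2/4(s+\alpha)}$. Hence $(\partial+s)\mathcal T_{s,im}\mathcal T_{s,m}=\pi$, and $\mathcal T_{s,m}$ is injective.

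Put $\mathcal T=\prod_{i\ge2}\mathcal T_{s_i,m_i}$, and fix the parameters with $i\ge2$. As a function of $(s_1,m_1)$, $f_{div}$ is a constant multiple of $X_0[\chi]/Z$, where
$$\chi(u)=(\mathcal T\psi)\Big(u+\sum_{i\ge2}\varphi(s_i,m_i)\Big).$$
By Theorem 3, $\mathcal T\psi$ is split on $(-\infty,b)$ for some $b>0$. We may choose $b$ so that the same holds for $\tilde{\mathcal T}\psi$, where $\tilde{\mathcal T}$ uses a nearby value $\tilde m_2$ with $\tilde m_2^2\ne m_2^2$.

Pass to the localization $\mathbb C(\partial)\otimes_{\mathbb C[\partial]}\mathcal D$, which is a module over $\mathbb C(\partial)[u]$. The operator $\mathcal T$ commutes with $\partial$ and remains injective. The calculations behind Eqs. 1 and 2 give
$$u\,\mathcal T=\mathcal T\,(u+r),\qquad r=\sum_{i\ge2}\Big(\frac1{2(\partial+s_i)}+\frac{m_i^2}{4(\partial+s_i)^2}\Big).$$
So the image of $\psi$ is killed by a product of units of $\mathbb C(\partial)$ and factors $u+r-c$. The module it generates therefore has finite length, and each composition factor is the rank-one module defined by some $u+r-c$. By the same argument, each is also defined by some $u+\tilde r-\tilde c$.

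Two such modules are isomorphic only if $r-\tilde r-c+\tilde c$ is the logarithmic derivative of a rational function. But this difference has a double pole at $-s_2$. Hence the image of $\psi$ is zero. This means that a nonzero polynomial in $\partial$ kills $\psi$ on $(-\infty,b)$.

The same holds on some $(-b',\infty)$ with $b'>0$. The product of the two polynomials kills $\psi$ on $\mathbb R$. ∎

The proof uses only diagonal covariances, so restricting to these does not enlarge the class.

## 5. Elementary forms

It remains to show that the additional generators in dimension one really need integrals. We use a theorem of Liouville [8]. Let $r_i$ and $v_i$ be algebraic functions of one variable, with all $v_i$ and all $v_i-v_j$ $(i\ne j)$ nonconstant. If $\sum r_ie^{v_i}$ has an elementary primitive, then each term has a primitive $R_ie^{v_i}$ with $R_i$ algebraic.

**Lemma 5** *Let $\chi$ be a nontrivial finite linear combination of one of the following kinds:*

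- *the functions $e^{\alpha u}\mathbf 1_{u>c}$, with $c<b$;*
- *the functions $e^{\alpha u}/(u-c)$, with $c\in\mathbb C$ fixed and $\operatorname{Re}\alpha\ge-s_0$, taken as principal values where needed.*

*Then $X_0[\chi]$ is not elementary on $\Omega$.*

**Proof** Fix a generic $s$. Let $m$ vary in an interval where $a$ exceeds every real $c<b$ that occurs. Put
$$z=s+\alpha,\qquad \xi=\sqrt{a-c},\qquad w_\pm=\pm\sqrt z\,\xi-\frac m{2\sqrt z}.$$
Let $G(w)=\int_0^we^{\epsilon v^2}dv$, with $\epsilon=-1$ for the first kind and $\epsilon=1$ for the second.

A term of the first kind contributes $z^{-1/2}e^{\alpha a+m^2/4z}\,(G(w_+)-G(w_-))$. For the second kind, split $1/(\xi^2-x^2)$ into partial fractions and use the standard formula
$$\int\frac{e^{-z(x-m/2z)^2}}{\pm\xi-x}\,dx=e^{-w_\pm^2}\big(2\sqrt\pi\,G(w_\pm)+\text{const}\big).$$
In both cases, $X_0[\chi]$ is an elementary function plus a combination of the $G(w_\nu)$, $\nu=(\alpha,c,\pm)$, with nonzero elementary coefficients.

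Suppose that it is elementary. Take a shortest such combination with an elementary value, and normalize one coefficient to $1$. Differentiation shows that all its coefficients $\gamma_\nu$ are constant. So $\sum\gamma_\nu e^{\epsilon w_\nu^2}\,dw_\nu/dm$ has an elementary primitive.

We have $w_\pm^2=z\xi^2\mp m\xi+m^2/4z$, and the irrational part determines $(c,\pm)$. For equal $(c,\pm)$ and $\alpha\ne\alpha'$, the two squares differ by a constant only if $(s+\alpha)(s+\alpha')=s(s+1)$. Since $s$ is generic, this means $\{\alpha,\alpha'\}=\{0,1\}$. The constant is then $\kappa=\pm(\frac12\log(1+1/s)-c)\ne0$.

Thus each $w=w_\nu$ has at most one partner $\tilde w=\sqrt{w^2+\kappa}$. Liouville's theorem gives an algebraic function $R$ with
$$\frac{dR}{dw}+2\epsilon wR=\gamma+\tilde\gamma\,\frac{d\tilde w}{dw},\qquad\gamma\ne0 .$$
The normalized trace to $\mathbb C(w)$ removes the last term. We get a rational solution of $R'+2\epsilon wR=\gamma$. Such a solution can have no pole and cannot be a polynomial, a contradiction. ∎

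**Theorem 5** *If $g$ has an elementary form in dimension one, then $\psi$ is an exponential polynomial.*

**Proof** Let $S$ be spanned by the exponential polynomials in $\mathcal D$ and the derivatives of all orders of the point masses $\delta_c$, $c<b$. Take $a$ near $b$. Then $X_0[\sigma]$ is elementary for $\sigma\in S$. For point masses, this follows by differentiating $X_0[\delta_c]=e^{-s\xi^2}\cosh(m\xi)/\xi$ in $c$.

Put $\psi_1=(\partial^2-\partial)\psi$. It is split by Theorem 3 and $(*)$. Suppose that $\psi_1\notin S$. Applying its annihilating factors one at a time, we reach $\chi\in A\psi_1$ with $\chi\notin S$ and $\ell\chi\in S$. Modulo $S$, this $\chi$ is of the first kind in Lemma 5 if $\ell=\partial-\alpha$, and of the second kind if $\ell=u-c$. But $X_0[\chi]$ is elementary by Lemma 2, a contradiction.

So $\psi_1\in S$. Modulo $S$, $\psi$ is then a combination of the functions $\mathbf 1_{u>c}$ and $e^u\mathbf 1_{u>c}$. Lemma 5 gives $\psi\in S$. Being continuous, $\psi$ is an exponential polynomial on $(-\infty,b)$. Exchanging $p$ and $q$ finishes the proof as before. ∎

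Theorems 1, 3, 4 and 5 together prove Table 1.

## 6. Examples

Table 2 applies the classification to every generator listed in [1], and to three more convex generators.

**Table 2:** *The simplest kind of form available.*

| divergence or generator | $n=1$ | $n\ge2$ |
|---|---|---|
| Bhattacharyya, Hellinger, KL, symmetric KL, Pearson | elementary | elementary |
| total variation, $\lvert t-1\rvert$ | Liouvillian | neither |
| $\lvert t-1\rvert^3$ | Liouvillian | neither |
| $1-(t-1)/\log t$ | Liouvillian | neither |
| $g$ with $t^2g''(t)=e^{-(\log t)^2}$ | neither | neither |
| Jensen–Shannon | neither | neither |

For total variation, $u\,\partial(\partial-1)\psi=0$. More generally, any $\psi$ made of finitely many exponential polynomial pieces is split. The fourth row satisfies $\partial^2(\partial-1)\,u\,\psi=0$. Its generator is analytic, so the exceptional role of dimension one is not caused by corners.

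In the last two rows, $(\partial^2-\partial)\psi$ equals $e^{-u^2}$ and $e^u/(2(e^u+1))$, respectively. The first generates a simple $A$-module that is not of the form $A/A\ell$. The second has infinitely many complex poles, so it satisfies no linear differential equation with polynomial coefficients.

## 7. Conclusions

We have classified the continuous generators whose f-divergence between Gaussians has an elementary or a Liouvillian form. On the scalar streams used in [1], the structure can be calculated by quadratures exactly for the split generators. Once a stream has two coordinates, only finite combinations of the integrals $\int p^\alpha q^{1-\alpha}$ and their derivatives in $\alpha$ remain.

The classification concerns open sets of pairs. Thinner families can have more formulas, as total variation does for equal covariances. Formulas that use non-Liouvillian special functions, such as general Bessel functions, are not covered.
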